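# Strong Convergence for Variational Inequality and Fixed Point Problems under a Local Minty-Type Condition in Separable Uniformly Convex and Uniformly Smooth Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a deterministic projection method for finding a common solution of a variational inequality and a fixed point problem in a uniformly convex and uniformly smooth real Banach space. The cost operator $A$ is upper demicontinuous with nonempty, closed, bounded and convex values, and $I-T$ is closed at zero, where $T$ is the fixed point mapping. If the space is separable, the whole sequence converges strongly to a common solution from any starting point, provided that two one-sided inequalities hold near one solution of unknown location. These inequalities hold when $A$ is pseudomonotone and $T$ is quasi-Bregman nonexpansive near that solution. A local Gårding inequality can replace pseudomonotonicity, and in finite dimensions local Hölder continuity of single-valued $A$ and $T$ suffices. When pseudomonotonicity and quasi-Bregman nonexpansiveness hold globally, separability is unnecessary and the limit is the Bregman projection of the starting point onto the solution set. Counterexamples show that no deterministic method based on point evaluations can dispense with the local condition, the separability or the closedness.

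## 1. Introduction

Let $E$ be a real Banach space with dual $E^*$, and let $C\subset E$ be nonempty, closed and convex. The variational inequality problem for an operator $A:C\to 2^{E^*}$ is:

$$\text{find } z\in C \text{ and } a\in A(z) \text{ such that } \langle a,y-z\rangle\ge 0\quad\forall y\in C. \tag{1}$$

We write $VI(C,A)$ for the set of such points $z$. Given $T:C\to E$ with fixed point set $F(T)$, we seek a point of $\Gamma:=VI(C,A)\cap F(T)$.

Many projection methods for (1) descend from the extragradient method of Korpelevich [1] and its subgradient variant due to Censor et al. [2]. Versions with Bregman distances treat pseudomonotone operators together with fixed point constraints in Banach spaces; see, for example, Jolaoso et al. [3]. Maluleka et al. [4] studied the following scheme in $p$-uniformly convex and uniformly smooth spaces. Here $J$ is the generalized duality mapping and $\Pi$ is the Bregman projection.

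**Algorithm 1: Inertial Mann-type subgradient extragradient method**

$$\begin{aligned}
y_n&=J^{-1}\big[(1-\alpha_n)(Jx_n+\theta_n(Jx_n-Jx_{n-1}))\big],\\
w_n&=\Pi_CJ^{-1}(Jy_n-\lambda_nAy_n),\\
v_n&=\Pi_{H_n}J^{-1}(Jy_n-\lambda_nAw_n),\\
x_{n+1}&=J^{-1}\big((1-\delta_n)Jv_n+\delta_nJTv_n\big).
\end{aligned}$$

The set $H_n$ is a half-space containing $C$, and $\theta_n,\lambda_n$ are chosen adaptively. Theorem 1 of [4] asserts strong convergence to a point of $\Gamma\neq\emptyset$. It assumes that $A$ is single-valued, pseudomonotone, weakly sequentially continuous and of Lipschitz type, and that $T$ is quasi-Bregman nonexpansive. Its proof also uses demiclosedness of $I-T$ at zero.

Pseudomonotonicity can be weakened to the existence of a *Minty solution*, that is, a point $z\in C$ with

$$\langle a,y-z\rangle\ge0\qquad\forall y\in C,\ a\in A(y). \tag{2}$$

Ye and He [5] proved under (2) that the following method converges for continuous operators in Euclidean space.

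**Algorithm 2: Double projection method**

Find $y_n$ by a line search between $x_n$ and $P_C(x_n-Ax_n)$, and set

$$H_n=\{x:\langle Ay_n,x-y_n\rangle\le0\},\qquad x_{n+1}=P_{C\cap H_0\cap\dots\cap H_n}(x_n).$$

Condition (2) also underlies the finite-dimensional set-valued methods of Konnov [6] and of Burachik and Díaz Millán [7], and the Hilbert space results of Dinh and Kim [8]. It appears again, sometimes in a stronger form, in recent work on nonmonotone problems [9,10]. However, (2) is a requirement on all of $C$, and changing $A$ far from every solution can destroy it. Under local conditions, the available results, such as [11,12], require a starting point near the solution.

In this paper we obtain global strong convergence from a local condition. For separable uniformly convex and uniformly smooth spaces, Theorem 1 needs (2) only near one unknown solution, and only up to an error term involving finitely many linear functionals. The hypothesis on $T$ is localized in the same way. Away from that solution, only the weak continuity conditions (C2) and (C3) below are imposed. To our knowledge, this is the first result of this kind in infinite dimensions, even for $T=I$ in Hilbert space. Under the hypotheses used in [4], our method converges to the minimum-norm solution, without separability, when started at $0$. It is more expensive than Algorithm 1, and we claim no rate of convergence.

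Several ingredients are known. Nested projections come from the shrinking projection method [13], and subdivision from branch and bound [14]. Our treatment of set-valued operators follows the idea of Konnov's inner procedure [6], and we analyse it by the follow-the-leader argument [15]. Lemma 5 applies the hysteresis switching argument of Morse et al. [16] at every level of a tree. In finite dimensions, the possibility of selecting a point of a closed set in the limit by exclusion is known in computable analysis [17]. What we add is a combination of locally valid cuts with a switching cost, which makes the entire sequence converge in norm without norm compactness and without convexity of $\Gamma$.

## 2. Preliminaries

Throughout, $E$ is uniformly convex and uniformly smooth, hence reflexive. We write $B(x,r)$ for the closed ball. Fix $p,q>1$ with $1/p+1/q=1$. Let $J$ be the derivative of $\frac1p\|\cdot\|^p$. The associated Bregman distance is

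$$\Delta(x,y)=\tfrac1p\|x\|^p-\langle Jy,x\rangle+\tfrac1q\|y\|^p. \tag{3}$$

It is nonnegative, vanishes only for $x=y$, and satisfies

$$\Delta(x,y)\ge \tfrac1p\|x\|^p-\|x\|\,\|y\|^{p-1}+\tfrac1q\|y\|^p, \tag{4}$$

$$\Delta(x,y)+\Delta(y,x)=\langle Jx-Jy,x-y\rangle. \tag{5}$$

By (4), if $\Delta(x,y)$ and one of its arguments stay bounded, so does the other argument. For fixed $y,y'$, the function $\Delta(\cdot,y')-\Delta(\cdot,y)$ is continuous and affine.

**Lemma 1** (see [18,19]).

(i) *$J:E\to E^*$ is a bijection, and $J$ and $J^{-1}$ are uniformly continuous on bounded sets.*

(ii) *For every bounded set $U$ and $\varepsilon>0$ there is $\delta>0$ such that $x,y\in U$ and $\Delta(x,y)\le\delta$ imply $\|x-y\|\le\varepsilon$.*

(iii) *If $X\subset E$ is nonempty, closed and convex, then $\Delta(\cdot,y)$ has a unique minimizer $\Pi_Xy$ on $X$. For all $x\in X$,*

$$\langle Jy-J\Pi_Xy,\;x-\Pi_Xy\rangle\le0, \tag{6}$$

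$$\Delta(x,\Pi_Xy)\le\Delta(x,y)-\Delta(\Pi_Xy,y). \tag{7}$$

**Definition 1.** Let $A:C\to2^{E^*}$ have nonempty bounded values, and let $T:C\to E$.

- $A$ is *upper demicontinuous* if $y\mapsto\sup_{a\in A(y)}\langle a,h\rangle$ is norm upper semicontinuous on $C$ for every $h\in E$.
- $A$ is *pseudomonotone* if $\langle a,y-x\rangle\ge0$ for some $a\in A(x)$ implies $\langle b,y-x\rangle\ge0$ for all $b\in A(y)$.
- $T$ is *quasi-Bregman nonexpansive* if $F(T)\ne\emptyset$ and $\Delta(z,Ty)\le\Delta(z,y)$ for all $z\in F(T)$ and $y\in C$.
- $I-T$ is *closed at zero* if $x_n\to x$ and $Tx_n\to x$ in norm imply $Tx=x$.

For single-valued $A$, upper demicontinuity is norm-to-weak continuity. An upper demicontinuous operator is locally bounded. Indeed, if $y_n\to y$ and $a_n\in A(y_n)$, then $\{\langle a_n,h\rangle\}$ is bounded for each $h$, and the uniform boundedness principle applies. Closedness at zero follows either from continuity of $T$ or from demiclosedness of $I-T$ at zero.

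Fix a sequence $\{e_i^*\}$ in the closed unit ball of $E^*$, and put

$$P_mh=(\langle e_1^*,h\rangle,\dots,\langle e_m^*,h\rangle),\qquad |h|_m=\|P_mh\|_\infty\le\|h\|.$$

If $E$ is separable, the sequence can be chosen to separate the points of $E$. Our local condition is the following.

**Definition 2.** A point $z\in\Gamma$ is *tame* if there is an integer $m\ge1$ such that, for all $y\in C\cap B(z,1/m)$ and $a\in A(y)$,

$$\langle a,y-z\rangle\ge-m\,|y-z|_m^{1+1/m}, \tag{8}$$

$$\Delta(z,Ty)\le\Delta(z,y)+m\,|y-z|_m^{1/m}. \tag{9}$$

Each of these requirements remains true when $m$ is increased. The next lemma gives sufficient conditions that do not refer to the functionals.

**Lemma 2.** *Suppose that $\{e_i^*\}$ separates the points of $E$, and let $z\in\Gamma$. Then $z$ is tame if one of (A1)–(A4) and one of (T1)–(T3) hold. The inequalities involving $y$ are required only for $y\in C$ near $z$ and $a\in A(y)$.*

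- **(A1)** *$\langle a,y-z\rangle\ge0$. This holds if $A$ is pseudomonotone near $z$.*
- **(A2)** *(Gårding inequality) $\langle a,y-z\rangle\ge c\|y-z\|^s-\|K(y-z)\|^s$, where $c>0$, $s>1$, and $K$ is a compact linear operator from $E$ into a Banach space.*
- **(A3)** *$\dim E<\infty$, $A$ is single-valued, and $\|Ay-Az\|\le L\|y-z\|^\nu$ for some $L,\nu>0$.*
- **(A4)** *$A$ is single-valued and Fréchet differentiable at $z$, and $A'(z)$ is the sum of a compact operator and an operator $A_0$ with $\inf_{\|h\|=1}\langle A_0h,h\rangle>0$.*
- **(T1)** *$\Delta(z,Ty)\le\Delta(z,y)$.*
- **(T2)** *$\dim E<\infty$ and $\|Ty-z\|\le L\|y-z\|^\nu$ for some $L,\nu>0$.*
- **(T3)** *$E$ is a Hilbert space, $p=2$, and $\|Ty-z\|\le\kappa\|y-z\|+\|K(y-z)\|$, where $0\le\kappa<1$ and $K$ is compact and linear.*

**Proof.** Cases (A1) and (T1) are immediate. For the others we use an inequality of Ehrling type. If $K$ is compact and $\varepsilon>0$, there is an integer $j$ such that

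$$\|Kh\|\le\max\{\varepsilon\|h\|,\ j|h|_j\}\qquad\forall h\in E. \tag{10}$$

Otherwise there are unit vectors $h_j$ with $\|Kh_j\|>\varepsilon$ and $|h_j|_j\le\|K\|/j$. Every weak cluster point of $\{h_j\}$ is annihilated by all $e_i^*$. Hence $h_j\rightharpoonup0$ and $Kh_j\to0$, a contradiction.

Write $h=y-z$ and assume $\|h\|\le1$. Under (A2), inequality (10) with $\varepsilon=c^{1/s}$ gives $\langle a,h\rangle\ge-j^s|h|_j^s$. This implies (8) for large $m$.

If $A$ is single-valued, then $\langle Ay,h\rangle\ge\langle Ay-Az,h\rangle$, because $z$ solves (1). Thus (A3) implies (A2) with $s=1+\nu$ and $K$ a multiple of the identity. Under (A4), there are $c>0$ and a compact $K$ such that, for small $h$,

$$\langle Ay,h\rangle\ge2c\|h\|^2-\|Kh\|\,\|h\|\ge c\|h\|^2-\tfrac1{4c}\|Kh\|^2.$$

This is again (A2).

Under (T2), identity (5) gives $\Delta(z,Ty)\le L'\|h\|^\nu$ near $z$ for some $L'$. Inequality (10) with $K=I$ and $\varepsilon=1/2$ gives $\|h\|\le j|h|_j$. Under (T3), inequality (10) with $\varepsilon=1-\kappa$ gives $\|Ty-z\|\le\|h\|+j|h|_j$, so that

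$$\Delta(z,Ty)\le\Delta(z,y)+(j+j^2/2)|h|_j.$$

In both cases (9) holds for large $m$. □

## 3. Main Results

We work under the following conditions, none of which involves monotonicity.

**Assumption 1.**

- **(C1)** $E$ is a uniformly convex and uniformly smooth real Banach space, and $C\subset E$ is nonempty, closed and convex.
- **(C2)** $A:C\to2^{E^*}$ is upper demicontinuous, with nonempty, closed, bounded and convex values.
- **(C3)** $T:C\to E$, and $I-T$ is closed at zero.
- **(C4)** $Q\subset C$ is nonempty and at most countable, and $\{(c_k,m_k)\}_{k\ge1}$ enumerates $Q\times\{1,2,\dots\}$. We put $r_0=1$ and $r_k=1/(3m_k)$ for $k\geq1$.
- **(C5)** $\{\tau_d\}_{d\ge0}\subset(0,1]$ takes each of the values $1,\frac12,\frac13,\dots$ infinitely often.
- **(C6)** $\{N_d\}_{d\ge0}$ are integers with $N_d\ge2$. Either $N_d\to\infty$, or $A$ is single-valued and norm continuous.

The operator $A$ is accessed through the following procedure. Given $x\in C$, $t\in(0,1]$ and $N\ge2$, set $g_0=0$ and compute, for $i=0,\dots,N-1$,

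$$\begin{aligned}
w_i&=\Pi_CJ^{-1}(Jx-g_i), & y_i&=x+t\,\frac{w_i-x}{1+\|w_i-x\|},\\
a_i&\in A(y_i)\ \text{ arbitrary}, & g_{i+1}&=\frac{i\,g_i+a_i}{i+1}.
\end{aligned} \tag{11}$$

A pair $(y,a)=(y_i,a_i)$ that maximizes $\langle a_i,x-y_i\rangle$ is called a *$(t,N)$-probe at $x$*. Note that $y\in C$ and $\|y-x\|\le t$. For $N=2$, procedure (11) evaluates $A$ at $x$ and at one trial point, as an extragradient step does.

The method maintains a family of trees whose nodes we call *cells*. A cell $S$ has a *type* $k\ge0$, a *depth* $d\ge0$, and a nonempty closed convex set $C_S\subset C$. If $k\ge1$, it also has a closed cube $D_S\subset\mathbb R^{m_k}$ that contains $P_{m_k}(C_S)$.

For each type there is one *root*, of depth $0$. The root of type $0$ has the set $C$. The root of type $k\ge1$ has the set $C\cap B(c_k,r_k)$ and the cube $P_{m_k}c_k+[-r_k,r_k]^{m_k}$. Type $0$ represents the guess that the global hypotheses hold. Type $k\geq1$ represents the guess that (8) and (9) hold with $m=m_k$ at a point close to $c_k$.

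Given a starting point $u\in E$ and a parameter $\eta>0$, the *value* of a cell of type $k$ is

$$v(S)=\Delta(\Pi_{C_S}u,u)+2\eta k.$$

Let $\ell(S,S')$ be the number of common ancestors of $S$ and $S'$, where each cell counts as its own ancestor. For a cube $D\subset\mathbb R^m$, put $R(y,D)=\max_{\xi\in D}\|P_my-\xi\|_\infty$.

**Algorithm 3: Branching extragradient method with a switching cost**

**Initialization:** Choose $u\in E$ and $\eta>0$. Declare all roots *active*, and let $S_1$ be the root of type $0$.

**Iterative Steps:** Let $S_n$ have type $k$ and depth $d$.

**(Step 1)** Compute $x_n=\Pi_{C_{S_n}}u$, the point $Tx_n$, and an $(r_k\tau_d,N_d)$-probe $(y,a)$ at $x_n$.

**(Step 2)** If $k=0$, form the set

$$\{x\in C_{S_n}:\ \langle a,x-y\rangle\le0,\ \ \Delta(x,Tx_n)\le\Delta(x,x_n)\}. \tag{12}$$

If $k\ge1$, put $m=m_k$ and split $D_{S_n}$ into $2^m$ closed cubes of half the side length. For each of these cubes $D$, form the set

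$$\left\{x\in C_{S_n}:\ \begin{aligned}&P_mx\in D,\quad \langle a,x-y\rangle\le mR(y,D)^{1+1/m},\\ &\Delta(x,Tx_n)\le\Delta(x,x_n)+mR(x_n,D)^{1/m}\end{aligned}\right\}. \tag{13}$$

Each nonempty set so formed, with its cube if $k\ge1$, becomes an active child of $S_n$ of type $k$ and depth $d+1$. The cell $S_n$ ceases to be active.

**(Step 3)** Choose as $S_{n+1}$ an active cell $S$ that minimizes

$$v(S)+\eta\,2^{-\ell(S,S_n)}. \tag{14}$$

Increase $n$ by one and repeat.

All constraints added in Step 2 are affine inequalities, so the new sets are closed and convex. At any time infinitely many roots are active, each type has finitely many active cells, and cells of type $k$ have value at least $2\eta k$. Hence the minimum in (14) is attained. It is found by inspecting the types in increasing order until $2\eta k$ exceeds the best score seen. Note also that the value of a child is at least that of its parent.

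We first show that, near a point that does not solve (1), probes give cuts of depth proportional to $t$.

**Lemma 3.** *Let $\bar x\in C\setminus VI(C,A)$. There are $\rho\in(0,1]$, $\gamma,M>0$ and $N^*\ge2$ with the following property. If $x\in C\cap B(\bar x,\rho)$, $0<t\le\rho$ and $N\ge N^*$, then every $(t,N)$-probe $(y,a)$ at $x$ satisfies*

$$\|a\|\le M,\qquad\langle a,x-y\rangle\ge\gamma t.$$

*If $A$ is single-valued and norm continuous, one can take $N^*=2$.*

**Proof.** The weakly compact convex set $A(\bar x)$ is disjoint from the closed convex cone

$$\{a\in E^*:\langle a,w-\bar x\rangle\ge0\ \ \forall w\in C\}.$$

By separation and reflexivity, some $h\in E$ is nonnegative on this cone and satisfies $\sup_{a\in A(\bar x)}\langle a,h\rangle<0$. By the bipolar theorem, $h$ lies in the closed cone generated by $C-\bar x$. Since $A(\bar x)$ is bounded, there is $c\in C$ with $\inf_{a\in A(\bar x)}\langle a,\bar x-c\rangle>0$.

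We have $\Delta(\bar x+s(c-\bar x),\bar x)=o(s)$ as $s\downarrow0$. After moving $c$ towards $\bar x$, we may therefore assume that

$$\inf_{a\in A(\bar x)}\langle a,\bar x-c\rangle>\Delta(c,\bar x).$$

By upper demicontinuity and local boundedness, there are $\delta,M>0$ and $\rho\in(0,1]$ such that

$$\|a\|\le M,\qquad\langle a,x-c\rangle-\Delta(c,x)\ge\delta \tag{15}$$

whenever $x,y\in C\cap B(\bar x,2\rho)$ and $a\in A(y)$.

Let $x\in C\cap B(\bar x,\rho)$ and $t\le\rho$, and consider the regularized gap

$$G(g)=\max_{w\in C}\{\langle g,x-w\rangle-\Delta(w,x)\}\ge0.$$

For $g=g_i$ the maximum is attained at $w_i$, where $w_N$ is also defined by the formula in (11). All $y_i$ lie in $B(\bar x,2\rho)$, and $g_i$ is the mean of $a_0,\dots,a_{i-1}$ for $i\ge1$. Hence (15) gives

$$\|g_i\|\le M\quad(0\le i\le N),\qquad G(g_i)\ge\delta\quad(1\le i\le N).$$

Since $\Delta(w_i,x)\le M\|w_i-x\|$, inequality (4) yields $\|w_i-x\|\le L$, with $L$ independent of $x,t,N,i$.

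Apply (6) to $w_i$ and to $w_{i+1}$, add the two inequalities, and use (5). This gives

$$\Delta(w_{i+1},w_i)\le\langle g_i-g_{i+1},w_{i+1}-w_i\rangle\le\frac{4ML}{i+1}.$$

By Lemma 1(ii), $\|w_{i+1}-w_i\|\le\varepsilon_i$ for a null sequence $\{\varepsilon_i\}$ independent of $x$, $t$, $N$ and the choices of the $a_i$. Moreover,

$$\begin{aligned}
(i+1)G(g_{i+1})&=\langle ig_i+a_i,x-w_{i+1}\rangle-(i+1)\Delta(w_{i+1},x)\\
&\le iG(g_i)+\langle a_i,x-w_{i+1}\rangle\\
&\le iG(g_i)+\langle a_i,x-w_i\rangle+M\varepsilon_i.
\end{aligned}$$

Summing over $i<N$ and dividing by $N$, we get

$$\delta\le\max_{i<N}\langle a_i,x-w_i\rangle+\frac MN\sum_{i<N}\varepsilon_i.$$

Choose $N^*$ so that the last term is at most $\delta/2$ for $N\ge N^*$. Then $\langle a_i,x-w_i\rangle\ge\delta/2$ for some $i<N$. The assertion follows with $\gamma=\delta/(2+2L)$.

If $A$ is single-valued and norm continuous, then $g_1=Ax$, and so $\langle Ax,x-w_1\rangle\ge G(g_1)\ge\delta$. Decrease $\rho$, keeping $\delta,M,L$, until $\|Ay-Ax\|\le\delta/(2L)$ for $x,y\in C\cap B(\bar x,2\rho)$. Then $\langle a_1,x-w_1\rangle\ge\delta/2$, so $N^*=2$ suffices. □

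A *branch* is an infinite sequence $B_0,B_1,\dots$ of cells produced by the algorithm, in which $B_0$ is a root and $B_{d+1}$ is a child of $B_d$. The next lemma shows that a branch of bounded value leads to a solution, whether or not the guess represented by its type is correct.

**Lemma 4.** *Let $\{B_d\}$ be a branch with $\sup_dv(B_d)<\infty$. Then $z_d:=\Pi_{C_{B_d}}u$ converges strongly to a point of $\Gamma$.*

**Proof.** The sequence $\Delta(z_d,u)$ is nondecreasing and bounded, so $\{z_d\}$ is bounded. For $d'\ge d$, inequality (7) gives

$$\Delta(z_{d'},z_d)\le\Delta(z_{d'},u)-\Delta(z_d,u).$$

By Lemma 1(ii), $\{z_d\}$ is a Cauchy sequence. Its limit $\bar x$ belongs to every $C_{B_d}$.

Let $k$ be the type of the branch, let $(y^d,a^d)$ be the probe computed at $B_d$, and put

$$t_d=r_k\tau_d,\qquad \epsilon_d=\|z_d-\bar x\|+2^{-d}\to0.$$

Suppose that $k\ge1$, and write $m=m_k$. The cube $D=D_{B_{d+1}}$ contains $P_m\bar x$ and has side length at most $2^{-d}$. Therefore $R(z_d,D)\le\epsilon_d$ and $R(y^d,D)\le t_d+\epsilon_d$. Since $\bar x\in C_{B_{d+1}}$, it follows from (13) that

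$$\Delta(\bar x,Tz_d)\le\Delta(\bar x,z_d)+m\epsilon_d^{1/m}, \tag{16}$$

$$\langle a^d,\bar x-y^d\rangle\le m(t_d+\epsilon_d)^{1+1/m}. \tag{17}$$

If $k=0$, both inequalities hold with $m=1$, by (12).

By (16), $\Delta(\bar x,Tz_d)\to0$. Hence $Tz_d\to\bar x$ by (4) and Lemma 1(ii), and (C3) gives $T\bar x=\bar x$.

Suppose that $\bar x\notin VI(C,A)$, and take $\rho,\gamma,M$ from Lemma 3. Choose an integer $j$ so large that $t=r_k/j$ satisfies $t\le\rho$ and $mt^{1/m}<\gamma$. By (C5), $t_d=t$ for infinitely many $d$. For all large such $d$, Lemma 3, (C6) and (17) give

$$\gamma t\le\langle a^d,z_d-y^d\rangle\le M\|z_d-\bar x\|+m(t+\epsilon_d)^{1+1/m}.$$

In the limit, $\gamma\le mt^{1/m}$, a contradiction. □

The algorithm moves between cells, so Lemma 4 does not yet give convergence of $\{x_n\}$. The switching cost in (14) supplies the missing control.

**Lemma 5.** *If $v(S_n)$ does not tend to $\infty$, there is a branch $\{B_d\}$ such that:*

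(i) *for each $d$, the cell $S_n$ descends from $B_d$ for all large $n$;*

(ii) *$v_\infty:=\lim_dv(B_d)$ is finite, and $\limsup_nv(S_n)\le v_\infty$.*

**Proof.** Let $\mathcal O_n$ be the family of active cells from which $S_{n+1}$ is chosen, and let $\mu_n$ be their least value. The sequence $\{\mu_n\}$ is nondecreasing, and (14) gives

$$\mu_n\le v(S_{n+1})\le\mu_n+\eta. \tag{18}$$

The hypothesis therefore implies $V:=\sup_nv(S_n)<\infty$. In particular, only finitely many types are selected.

We construct $B_d$ by induction. Suppose that $S_n$ is a proper descendant of $B_{d-1}$ for all $n\ge n_0$. For $d=0$, we interpret every cell as a proper descendant of $B_{-1}$. Each such $S_n$ lies in one of finitely many subtrees rooted at depth $d$. Call $n\ge n_0$ a *switch* if $S_n$ and $S_{n+1}$ lie in different ones. At a switch, $\ell(S_{n+1},S_n)=d$.

For $n\ge n_0$, let $\nu_n$ be the least value of a descendant of $B_{d-1}$ in $\mathcal O_n$. This sequence is nondecreasing and bounded by $V$, so it has a limit $\nu$.

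Let $n$ be a switch. Every descendant $S$ of $B_{d-1}$ has $\ell(S,S_n)\ge d$. Minimality in (14) therefore gives

$$v(S_{n+1})=\nu_n\le\nu. \tag{19}$$

Every cell $S\in\mathcal O_n$ in the subtree just left has $\ell(S,S_n)\ge d+1$. For these cells, minimality gives

$$v(S)\ge\nu_n+\eta2^{-d-1}.$$

For large $n$, the right-hand side exceeds $\nu$. By (19), no later switch can then enter that subtree. As there are finitely many subtrees, there are finitely many switches. Let $B_d$ be the root of the subtree in which the sequence remains. Each cell is selected at most once, so $S_n$ is a proper descendant of $B_d$ for large $n$. This completes the induction and proves (i).

By (i), $v(B_d)\le V$ for all $d$, so $v_\infty$ is finite. For each $n$, the first cell $B_{d(n)}$ of the branch that is not among $S_1,\dots,S_n$ belongs to $\mathcal O_n$. By (i), $d(n)\to\infty$ and $\ell(B_{d(n)},S_n)\to\infty$. Comparing $S_{n+1}$ with $B_{d(n)}$ in (14), we obtain

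$$v(S_{n+1})\le v_\infty+\eta2^{-\ell(B_{d(n)},S_n)}.$$

This proves (ii). □

We can now prove the main result.

**Theorem 1.** *Let Assumption 1 hold, and let $\{x_n\}$ be generated by Algorithm 3 with any $u\in E$ and $\eta>0$.*

(a) *Either $v(S_n)\to\infty$, or $\{x_n\}$ converges strongly to a point of $\Gamma$.*

(b) *Suppose that $Q$ is dense in $C$ and that there is a tame solution $z$. Then $\{x_n\}$ converges strongly to some $\bar x\in\Gamma$. Moreover,*

$$\Delta(\bar x,u)\le\Delta(z,u)+(2k+1)\eta, \tag{20}$$

*where the integer $k=k(z)$ does not depend on $u$ or $\eta$.*

(c) *Suppose that $A$ is pseudomonotone on $C$, $T$ is quasi-Bregman nonexpansive, and $\Gamma\ne\emptyset$. Then $\Gamma$ is closed and convex, and $x_n\to\Pi_\Gamma u$ for every choice of $Q$. In this case $C$ need not be separable.*

**Proof.** (a) Suppose that $v(S_n)$ does not tend to $\infty$, and take the branch from Lemma 5. By Lemma 4, its points $z_d$ converge to some $\bar x\in\Gamma$. The sequence $\{x_n\}$ is bounded, because $\Delta(x_n,u)\le v(S_n)$.

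Fix $d$. For large $n$, the cells $S_n$ and $B_d$ have the same type and $x_n\in C_{B_d}$. By (7),

$$\Delta(x_n,z_d)\le\Delta(x_n,u)-\Delta(z_d,u)=v(S_n)-v(B_d).$$

Consequently,

$$\limsup_n\Delta(x_n,z_d)\le v_\infty-v(B_d),$$

and the right-hand side tends to $0$ as $d\to\infty$. Lemma 1(ii) yields $\lim_d\limsup_n\|x_n-z_d\|=0$. Hence $x_n\to\bar x$.

(b) Let (8) and (9) hold with the integer $m$. By density, there is $k\geq1$ with $m_k=m$ and $\|c_k-z\|\le r_k$. We claim that at every stage some active cell $S$ of type $k$ has $z\in C_S$.

Initially the root has this property. Suppose that such a cell is selected as $S_n$, and let $(y,a)$ be its probe. Both $x_n$ and $z$ lie in $B(c_k,r_k)$, so

$$\|x_n-z\|\le2r_k,\qquad\|y-z\|\le3r_k=1/m.$$

One of the subcubes $D$ contains $P_mz$. For this cube, $|y-z|_m\le R(y,D)$ and $|x_n-z|_m\le R(x_n,D)$. Apply (8) at $y$ and (9) at $x_n$. They show that $z$ belongs to the corresponding set (13), which proves the claim.

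It follows that $\mu_n\le\Delta(z,u)+2\eta k$. By (18),

$$\Delta(x_{n+1},u)\le v(S_{n+1})\le\Delta(z,u)+(2k+1)\eta.$$

Part (a) gives convergence, and (20) follows by passing to the limit.

(c) Let $\Gamma_0$ be the set of points $z\in C$ that satisfy (2) and $\Delta(z,Ty)\le\Delta(z,y)$ for all $y\in C$. This set is closed and convex, and the hypotheses give $\Gamma\subset\Gamma_0$. Conversely, let $z\in\Gamma_0$. Taking $y=z$ gives $Tz=z$. If $z$ did not solve (1), Lemma 3 with $x=\bar x=z$ would contradict (2). Thus $\Gamma=\Gamma_0$.

Put $z=\Pi_\Gamma u$. By (12), the set of every cell of type $0$ contains $z$, and one such cell is always active. Hence (18) gives $v(S_{n+1})\le\Delta(z,u)+\eta$. By (a), $x_n\to\bar x\in\Gamma$. If $k$ is the type of the limiting branch, then

$$\Delta(z,u)+2\eta k\le\Delta(\bar x,u)+2\eta k\le\Delta(z,u)+\eta.$$

This forces $k=0$. Therefore $z\in C_{S_n}$ and $\Delta(x_n,u)\le\Delta(z,u)$ for large $n$. Uniqueness of the projection gives $\bar x=z$. □

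Theorem 1(b) and Lemma 2 have the following consequence.

**Corollary 1.** *Let Assumption 1 hold, with $E$ separable, $Q$ dense in $C$, and $\{e_i^*\}$ separating the points of $E$. Suppose that one of (A1)–(A4) and one of (T1)–(T3) hold at some $z\in\Gamma$. Then $\{x_n\}$ converges strongly to a point of $\Gamma$ from every starting point $u$.*

The algorithm is not given $z$, the neighbourhood, the constants, the exponents or the compact operators in these conditions. In finite dimensions, Hölder continuity alone is enough.

**Corollary 2.** *Let $\dim E<\infty$, let $A$ be single-valued, and let $A$ and $T$ be locally Hölder continuous with $\Gamma\ne\emptyset$. Choose the parameters as in Corollary 1, with $N_d=2$. Then $\{x_n\}$ converges to a point $\bar x_\eta\in\Gamma$, and*

$$\lim_{\eta\downarrow0}\Delta(\bar x_\eta,u)=\inf_{z\in\Gamma}\Delta(z,u).$$

**Proof.** By (A3) and (T2), every $z\in\Gamma$ is tame. Apply (20) to each of them. □

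Taking $A=0$ gives a result on fixed points, which may be repelling.

**Corollary 3.** *Let $E$ be a separable Hilbert space and $p=2$. Let $T:C\to E$ be continuous, and suppose that $T$ has a fixed point at which it is Fréchet differentiable with compact derivative. Then Algorithm 3, with $A=0$ and parameters as in Corollary 1, converges strongly to a point of $F(T)$.*

**Proof.** At that fixed point $z$, condition (A1) is trivial, and (T3) holds with $\kappa=1/2$ and $K=T'(z)$. □

**Remark 1.**

(a) Theorem 1(c) with $u=0$ gives strong convergence to the minimum-norm solution for every problem covered by the proof of Theorem 1 in [4]. It does not use single-valuedness, weak sequential continuity or a Lipschitz condition on $A$. It also weakens demiclosedness to closedness and $p$-uniform convexity to uniform convexity. The condition $\|Ax-Ay\|\le L\|x-y\|^{p-1}$ of [4] forces $A$ to be constant when $p>2$, as one sees by subdividing a segment.

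(b) The main advance is Theorem 1(b). For separable feasible sets, it replaces the global monotonicity-type hypotheses of [3–10] by (8) and (9) near a single point. Unlike [11,12], it allows every starting point. The limit need not be the tame solution itself.

(c) As in [5,13], the projections involve a growing number of affine constraints. The number of stored cells can also grow. An efficient general bound cannot be expected. Corollary 2 includes Brouwer's problem for Lipschitz maps, which in the worst case requires exponentially many evaluations in the dimension [20].

## 4. Examples

The examples in this section are analytic. The first two give problems covered by Theorem 1 that have no Minty solution. In both, $T=I$ and the parameters are chosen as in Corollary 1.

**Example 1.** Let $\Omega\subset\mathbb R^3$ be a bounded domain, $E=H_0^1(\Omega)$ with $\|x\|=\|\nabla x\|_{L^2}$, and $b\in L^2(\Omega)$. Define the continuous operator $A$ by

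$$\langle Ax,h\rangle=\int_\Omega(\nabla x\cdot\nabla h-x^3h-bh).$$

Let $z\in VI(C,A)$. For $y\in C$ near $z$, Hölder's inequality gives a constant $L$ with

$$\langle Ay,y-z\rangle\ge\|y-z\|^2-\int_\Omega(y^2+yz+z^2)(y-z)^2\ge\|y-z\|^2-L\|y-z\|_{L^4}^2.$$

The embedding of $E$ into $L^4(\Omega)$ is compact, so (A2) holds. Thus every solution is tame, including degenerate and nonisolated ones. Algorithm 3 therefore converges strongly to a solution whenever one exists.

Now let $C=E$, or let $C$ be a nonempty obstacle set $\{x:x\ge\psi\}$. For any $z\in C$ and any nonzero $h\ge0$ in $E$,

$$\langle A(z+\lambda h),\lambda h\rangle=-\lambda^4\int_\Omega h^4+O(\lambda^3)\qquad(\lambda\to\infty).$$

Hence no point satisfies (2).

**Example 2.** Let $E=L^p[0,1]$ with $1<p<\infty$, and let $\varphi=\min_{i\le N}\varphi_i$, where the $\varphi_i:E\to\mathbb R$ are continuous and convex. Let $A=\partial\varphi$ be the Clarke subdifferential. It satisfies (C2), and $A(y)$ lies in the convex hull of the sets $\partial\varphi_i(y)$ with $\varphi_i(y)=\varphi(y)$ [21, Chapter 2].

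Let $z$ be a local minimizer of $\varphi$ on $C$. If $y$ is close to $z$, an index $i$ that attains the minimum at $y$ also attains it at $z$. For such an index, $z$ minimizes $\varphi_i$ on $C$ locally, and hence globally. Therefore

$$\langle a,y-z\rangle\ge\varphi_i(y)-\varphi_i(z)\ge0\qquad(y\in C,\ a\in\partial\varphi_i(y)).$$

Thus the inequality in (A1) holds. Lemma 3 with $x=\bar x=z$ and small $t$ shows that $z\in VI(C,A)$, so Corollary 1 applies.

For $C=E$ and $\varphi(x)=\min\{\|x-b\|,\|x+b\|\}$ with $b\ne0$, there is no Minty solution. Testing (2) near $b$ forces $z=b$, while testing it near $-b$ forces $z=-b$.

The remaining examples show that the hypotheses cannot be omitted, whatever method is used. By a *deterministic method* we mean a rule that, at step $n$, evaluates $A$ and $T$ at a point $q_n$ and then outputs a point $x_n$. Both points are arbitrary functions of the answers received so far. Methods with several evaluations per iteration are included by repeating outputs. In these examples $E$ is a Hilbert space, $p=2$, $C=E$, and $A$ is single-valued.

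**Example 3** (the local condition). *Let $T=I$. For each of the following classes, no deterministic method converges, even weakly, to a solution of every solvable problem in the class:*

(i) *$E=\mathbb R$ and $A$ is continuous;*

(ii) *$E=\ell^2$, $A$ is $4$-Lipschitz and weakly sequentially continuous, and there is a compact linear $K$, not given to the method, such that $\langle Ay,y-z\rangle\ge-\|K(y-z)\|^2$ for all $y\in E$ and $z\in\Gamma$.*

Thus Hölder continuity in Corollary 2 cannot be weakened to continuity, and $c>0$ in (A2) cannot be weakened to $c=0$. Part (ii) also shows that pseudomonotonicity cannot simply be deleted from the hypotheses of [4].

**Proof.** Fix a method and a unit vector $e$. We construct $Ax=\varphi(x)e$, so that $\Gamma=\varphi^{-1}(0)$. Start with $\varphi\equiv1$, and answer each query using the current $\varphi$.

After step $n$, choose the sign $\sigma=-$ if $\langle x_n,e\rangle\ge0$, and $\sigma=+$ otherwise. If this is the $j$-th time that $\sigma$ is chosen, subtract $2^{-j}b_j^\sigma$ from $\varphi$. Here $b_j^\sigma:E\to[0,1]$ is continuous and vanishes at $q_1,\dots,q_n$ and on $\{x:\sigma\langle x,e\rangle\le0\}$. It is chosen as follows.

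In case (i), take $e=1$ and $I_0^\sigma=\sigma[1,2]$. Choose a nondegenerate closed interval $I_j^\sigma\subset I_{j-1}^\sigma$ that avoids $q_1,\dots,q_n$, and require $b_j^\sigma=1$ on $I_j^\sigma$.

In case (ii), choose a unit vector $f_j^\sigma$ orthogonal to $e$, to $q_1,\dots,q_n$ and to all previously chosen vectors $f$. Set

$$b_j^\sigma(x)=\min\big\{1,\ \max\{0,\sigma\langle x,e\rangle\},\ j|\langle x,f_j^\sigma\rangle|\big\}.$$

The construction converges uniformly to a continuous function $\varphi\ge0$ that agrees with all the answers given. A point $x$ is a zero of $\varphi$ exactly when some sign $\sigma$ is chosen infinitely often and $b_j^\sigma(x)=1$ for all $j$. In that case $\sigma\langle x,e\rangle>0$.

At least one sign $\sigma$ is chosen infinitely often, and it yields a zero. In case (i), take a point of $\bigcap_jI_j^\sigma$. In case (ii), take $\sigma e+\sum_jf_j^\sigma/j$. On the other hand, suppose that $x_n$ converges weakly to a zero $x$ with $\sigma\langle x,e\rangle>0$. Then $\sigma$ is chosen only finitely often, a contradiction.

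It remains to check the properties in (ii). The function $\varphi$ is a uniform limit of weakly continuous functions, and its Lipschitz constant is at most $2\sum_jj2^{-j}=4$. Let $Kh\in\ell^1$ have the coordinates $2\langle h,e\rangle$ and $j2^{-j}\langle h,f_j^\sigma\rangle$. Then $K$ is a norm limit of finite-rank operators. If $\varphi(z)=0$, both $\varphi(y)$ and $|\langle e,y-z\rangle|$ are at most $\|K(y-z)\|$. Hence $\langle Ay,y-z\rangle\ge-\|K(y-z)\|^2$. □

**Example 4** (separability). *Let $E$ be nonseparable and $T=I$. For every deterministic method there is a Lipschitz, weakly sequentially continuous $A$ that vanishes near some point, and for which $\operatorname{dist}(x_n,\Gamma)\ge1$ for all $n$.*

**Proof.** Run the method on the constant operator equal to a unit vector $e$. Choose a unit vector $f$ orthogonal to all the resulting points $q_n$ and $x_n$. The operator

$$Ax=\max\{0,1-\langle x,f\rangle\}\,e$$

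gives the same answers, and hence the same outputs. It vanishes near $2f$, which is therefore tame. However, $\Gamma=\{x:\langle x,f\rangle\ge1\}$, while $\langle x_n,f\rangle=0$. □

**Example 5** (closedness). *Let $E=\mathbb R^2$ and $A=0$. No deterministic method converges to the fixed point of every quasi-nonexpansive $T$ that has exactly one fixed point.*

In particular, a closedness assumption on $I-T$, which is used in the proof in [4] but is not listed among its hypotheses, is needed there as well.

**Proof.** Put $I_0=[0,1]$. Given a new query $q_n=(s,t)$, choose a nondegenerate closed interval $I_n\subset I_{n-1}$ with $s\notin I_n$. Answer $Tq_n=(s',t)$, where $s'$ is the point of $I_n$ nearest to $s$. For a repeated query, repeat the answer and put $I_n=I_{n-1}$.

Take $\zeta\in\bigcap_nI_n$, and let $z$ be either $(\zeta,0)$ or $(\zeta,1)$. Define $Tx=z$ at all points that were never queried; these include $z$. For each query, $s'\ne s$ lies between $s$ and $\zeta$. Hence $F(T)=\{z\}$ and $\|Tx-z\|\le\|x-z\|$ for all $x$. The outputs are the same for both choices of $z$, so the method fails for at least one of them. □

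## 5. Conclusions

In a separable uniformly convex and uniformly smooth Banach space, under the continuity conditions (C2) and (C3), a single tame solution is enough for Algorithm 3 to converge strongly to a common solution from every starting point. This replaces global pseudomonotonicity and global quasi-Bregman nonexpansiveness by inequalities near one unknown point. It also covers set-valued operators and semilinear elliptic problems with no Minty solution. Under the global hypotheses, the method converges to the Bregman projection of the starting point onto the solution set, with no separability assumption. Examples 3–5 show that the local condition, the separability and the closedness cannot be omitted for any deterministic method based on point evaluations. Rates of convergence and numerical performance have not been studied here.
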